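\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Beyond Circle Number One:\\[2pt]
\large Undecidability of monotone Lipschitz interpolation\\ and a converse to Kirszbraun's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Kirszbraun's theorem, finite data can be interpolated by a nonexpansive operator whenever every pair of data points satisfies the defining inequality. We show that for operators that are both monotone and nonexpansive, no algorithm decides whether rational data can be interpolated, even when the dimension and the number of points are fixed at suitable large values. The same holds for every class defined by a scaled relative graph (SRG) that is compact, has nonempty interior, is cut out by finitely many circles and lines with rational parameters, and is not a disk. We also prove a converse to Kirszbraun's theorem. In dimension at least four, consider a class defined by a compact SRG that does not lie on one circle centered on the real axis. Every three-point operator in the class extends to the whole space within the class if and only if the SRG is a disk.
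\end{abstract}

\section{Introduction}

A convergence proof for an iterative method sees an operator at finitely many points and combines the inequalities that define its class at those points. If these inequalities capture everything that is true of finitely many evaluations, then a search over such proofs gives exact worst-case guarantees. For nonexpansive operators they do, by Kirszbraun's theorem. For operators that are monotone and Lipschitz at once, the setting of the extragradient method, they do not, and it is natural to ask what must be added.

Ryu, Hannah, and Yin \cite{RHY} represent an operator class by a subset of the plane, its scaled relative graph (SRG), and define the \emph{circle number} of the class as the number of disks and half-planes needed to cut this set out. They show that the transformations used to derive one extension theorem from another preserve the circle number. Those transformations therefore cannot reach the monotone Lipschitz class, which has circle number two. Whether some other argument could give an extension theorem, or at least a usable interpolation criterion, for classes with more circles was left open.

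In this paper, we show that circle number one is the true boundary. Under the compactness and nondegeneracy assumptions stated below, disks are the only SRGs with an extension theorem, and a second circle makes interpolation undecidable.

\subsection{Interpolating data with operator classes}

Let $K\subset\C$ be compact and symmetric about the real axis, and let $\cA_K$ be the class of operators whose SRG lies in $K$. All disks and circles in $\C$ are centered on the real axis. We say the data $(p_1,u_1),\dots,(p_N,u_N)$ are \emph{interpolable} in a real Hilbert space $\cH$ if some $F\colon\cH\to\cH$ in $\cA_K$ satisfies $F(p_i)=u_i$ for all $i$. For example, if $K$ is the right half of the unit disk, we ask for an interpolant with
\[
\langle F(p)-F(p'),p-p'\rangle\ge 0,\qquad \|F(p)-F(p')\|\le\|p-p'\|,\qquad\forall\,p,p'\in\cH .
\]
We prove two main results.
\begin{itemize}
\item Suppose $\dim\cH\ge4$ and $K$ does not lie on a circle. Then testing all pairs of data points decides interpolability if and only if $K$ is a disk (Theorem~\ref{thm:converse}).
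\item Suppose $K$ has nonempty interior, is defined by quadratic inequalities, and is not a disk. Then every recursively enumerable set can be encoded by moving a single point of a finite data set (Theorem~\ref{thm:main}). If there are finitely many inequalities and their parameters are rational, interpolability of rational data is undecidable for some fixed dimension and fixed $N$ (Corollary~\ref{cor:undecidable}).
\end{itemize}

The second result is proved in three steps.
\begin{enumerate}
\item Two boundary points of $K$ on different supporting circles give a linear operator $A$ on a product $X\times Y$. The set on which an everywhere defined member of $\cA_K$ agrees with $A$ is convex in each factor separately.
\item Conversely, given a compact set that is separately convex in a stable way and a point outside it, some member of $\cA_K$ agrees with $A$ on the set but not at the point.
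\item Separate convexity, started from finitely many points, can search for a solution of a Diophantine equation.
\end{enumerate}

\subsection{Prior work and contribution}

The extension theorem for nonexpansive operators is due to Kirszbraun and Valentine \cite{Kirszbraun,Valentine}, and its monotone counterpart is due to Minty \cite{Minty}. Constructive and equivariant versions appear in \cite{BW,CSS}. The classical converses keep the Lipschitz condition and ask which normed spaces allow extension \cite{WW}. Theorem~\ref{thm:converse} keeps the Hilbert space and varies the condition.

Interpolation conditions underlie performance estimation \cite{DT,THG}. The closest earlier result is that of Ryu, Taylor, Bergeling, and Giselsson \cite{OSPEP}, who gave three data points that satisfy the monotone and Lipschitz inequalities but are not interpolable. Computer-assisted analyses of the extragradient method accordingly use relaxations \cite{GLG}, and Rubbens, Hendrickx, and Taylor \cite{RHT} strengthen such relaxations by repeatedly demanding an extension to one more point. Our results show that, in general, no terminating procedure yields an exact test.

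Several ingredients are borrowed. The convex picture of the SRG is a form of the Beltrami--Klein model, which Pates \cite{Pates} used for linear operators. Biconvex sets were studied by Aumann and Hart \cite{AH}, and the loops in Section~\ref{ss:encoding} are modeled on the configurations of Tartar \cite{Tartar}. The sum over scales in Lemma~\ref{lem:field} follows Whitney \cite{Whitney}. Evaluating polynomials by matrix products is classical in automata theory \cite{SS}, and Monniaux \cite{Monniaux} proved a related undecidability result for convex invariants of programs. The last step in the proof of Theorem~\ref{thm:converse} is the injectivity of nonconstant $\delta$-monotone maps, due to Kovalev \cite{Kovalev}.

Results quoted from the literature are labeled ``Facts''. Our contributions are Theorems~\ref{thm:converse}--\ref{thm:main}, Proposition~\ref{prop:encoding}, and the corollaries.

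\section{Preliminaries}

Write $\cH$ for a real Hilbert space and $\N=\{0,1,2,\dots\}$. We regard $\C^m$ as the real Euclidean space $\R^{2m}$.

\medskip\noindent\textbf{Scaled relative graphs.}
The SRG \cite{RHY} of an operator $F\colon S\to\cH$, with $S\subseteq\cH$, is
\[
\cG(F)=\left\{\frac{\|F(p)-F(p')\|}{\|p-p'\|}\,e^{\pm i\angle(F(p)-F(p'),\,p-p')}\ \middle|\ p,p'\in S,\ p\ne p'\right\}.
\]
Throughout, $K\subset\C$ is nonempty, compact, and symmetric about the real axis, and $\cA_K=\{F\mid\cG(F)\subseteq K\}$. In the language of \cite{RHY}, these are the SRG-full classes with compact SRG. Their members are Lipschitz continuous.

\medskip\noindent\textbf{The Gram plane.}
The map $\Phi(z)=(\Re z,|z|^2)$ is a homeomorphism from the closed upper half-plane onto
\[
\Pi=\{(a,b)\in\R^2\mid b\ge a^2\},
\]
and it sends the real axis to $\partial\Pi$. Write $\Sigma=\Phi(K)$. An input increment $p\neq0$ and an output increment $u$ have the \emph{Gram point}
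\[
g(p,u)=\big(\langle u,p\rangle,\|u\|^2\big)/\|p\|^2,
\]
which is the image under $\Phi$ of their SRG point. So $F\in\cA_K$ if and only if all its Gram points lie in $\Sigma$. To an affine function $\ell(a,b)=\gamma+\beta a+\alpha b$ we associate the quadratic form
\[
Q_\ell(p,u)=\gamma\|p\|^2+\beta\langle u,p\rangle+\alpha\|u\|^2=\|p\|^2\,\ell(g(p,u)).
\]
If the line $\{\ell=0\}$ meets $\inte\Pi$, then $\{z\mid\ell(\Phi(z))\ge0\}$ is a disk for $\alpha<0$, a half-plane for $\alpha=0$, and the closed exterior of a disk for $\alpha>0$.

\medskip\noindent\textbf{Circle number.}
We say $K$ is \emph{quadratic} if it is an intersection of sets $\{z\mid\ell(\Phi(z))\ge0\}$ or, equivalently, if $\Sigma$ is convex. The least number of sets needed is the circle number, which may be infinite. (Unlike \cite{RHY}, we also allow exteriors of disks.) Since $K$ is compact, it has circle number one exactly when it is a disk. We say $K$ is \emph{rational} if it is a finite intersection of disks and closed exteriors of disks with rational centers and radii, and of half-planes $\{\pm\Re z\ge c\}$ with rational $c$.

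\begin{fact}[Kirszbraun--Valentine \cite{Kirszbraun,Valentine}]\label{fact:K}
Every $L$-Lipschitz map from a subset of $\cH$ to $\cH$ has an $L$-Lipschitz extension to $\cH$.
\end{fact}

\begin{fact}[Davis--Putnam--Robinson--Matiyasevich \cite{Davis}]\label{fact:MRDP}
For every recursively enumerable $W\subseteq\N$, there is a polynomial $f(n,t_1,\dots,t_m)$ with integer coefficients such that $n\in W$ if and only if $f(n,t)=0$ for some $t\in\N^m$.
\end{fact}

\noindent\textbf{Tight pairs.}
The next lemma is a form of the familiar convexity of the fixed-point set of a nonexpansive operator.

\begin{lemma}\label{lem:tight}
Let $\{\ell=0\}$ be a line that meets $\inte\Pi$. Let $F\colon\cH\to\cH$ be continuous with $Q_\ell(p-p',F(p)-F(p'))\ge0$ for all $p,p'$. If $\alpha>0$, assume $\dim\cH<\infty$. If equality holds for a pair $p,p'$, then $F$ is affine on the segment $[p,p']$.
\end{lemma}

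\begin{proof}
Let $P=(p,F(p))$, $P'=(p',F(p'))$, and $(\bar p,\bar u)=(1-\theta)P+\theta P'$ with $\theta\in[0,1]$. For every $w\in\cH$, the point $P''=(w,F(w))$ satisfies
\[
Q_\ell(w-\bar p,F(w)-\bar u)=(1-\theta)Q_\ell(P''-P)+\theta Q_\ell(P''-P')-\theta(1-\theta)Q_\ell(P-P')\ge0 .
\]
We deduce that $F(\bar p)=\bar u$. If $\alpha<0$, take $w=\bar p$. If $\alpha=0$, then $\beta\ne0$. Take $w=\bar p+tv$ and let $t\to0$ from both sides to get $\langle F(\bar p)-\bar u,v\rangle=0$ for all $v$.

If $\alpha>0$, write $Q_\ell(p,u)=\alpha(\|u-cp\|^2-\rho^2\|p\|^2)$ with $\rho>0$. The map $F-cI$ multiplies distances by at least $\rho$, so its range is closed. The range is also open by invariance of domain. Hence there is a $w$ with $F(w)-cw=\bar u-c\bar p$, and the displayed inequality forces $w=\bar p$.
\end{proof}

\section{Extension from three points}

\begin{theorem}\label{thm:converse}
Let $\dim\cH\ge4$, and assume $K$ is not contained in a circle centered on the real axis. The following are equivalent.
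\begin{enumerate}
\item[(i)] Every operator in $\cA_K$ from a subset of $\cH$ to $\cH$ extends to all of $\cH$ within $\cA_K$.
\item[(ii)] Every such operator whose domain has three points extends to all of $\cH$ within $\cA_K$.
\item[(iii)] $K$ is a disk.
\end{enumerate}
\end{theorem}

Here $K$ need not be quadratic or even connected. The excluded case is degenerate: if $K$ lies on a circle with center $c$, then $F-cI$ is a multiple of an isometry, so every $F\colon\cH\to\cH$ in $\cA_K$ is affine.

We call $\zeta\in\Sigma$ a \emph{top point} if $\Sigma$ lies on or below some nonvertical line through $\zeta$. Top points correspond to points where $K$ touches the boundary of a disk containing it.

\begin{lemma}\label{lem:ray}
Assume (ii). Let $\zeta\in\inte\Pi$ be a top point and let $\xi\in\Sigma\setminus\{\zeta\}$. Then $\Sigma$ contains every point of $\Pi$ on the ray from $\zeta$ through $\xi$.
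\end{lemma}

\begin{proof}
Take $\zeta'=\Phi(z')$ on this ray, at or beyond $\xi$, and $\zeta''=\Phi(z'')\neq\zeta$ on the opposite ray. Consider $L=\operatorname{diag}(z',z'')$ on $\C^2\subseteq\cH$. For real $s$, the Gram point of $L$ in the direction $(1,s)$ is
\[
(\zeta'+s^2\zeta'')/(1+s^2).
\]
It equals $\zeta$ at $s=\pm\tau$ and $\xi$ at $s=\sigma$, for some $0\le\sigma<\tau$. Write $(1,\sigma)=p-p'$, where $p$ is a positive multiple of $(1,\tau)$ and $p'$ is a negative multiple of $(1,-\tau)$.

The restriction of $L$ to $\{p,0,p'\}$ has the Gram points $\zeta,\zeta,\xi$, so it has an extension $F\in\cA_K$. By Lemma~\ref{lem:tight}, $F=L$ on $[0,p]$ and on $[0,p']$. Differences of points on these two segments take every direction $(1,s)$ with $|s|\le\tau$. Therefore $[\zeta,\zeta']\subseteq\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fact~\ref{fact:K}, applied to $F-cI$ with $c$ the center of the disk, gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear. Assume (ii).

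First consider the case where there is a top point $\zeta\in\inte\Pi$. By Lemma~\ref{lem:ray}, $\Sigma$ is the intersection of $\Pi$ with a closed union of rays from $\zeta$.

Suppose the only ray is the vertical one. Then $K=c+i[-h,h]$ with $h>0$. If $F\colon\cH\to\cH$ is in $\cA_K$ and $F(0)=0$, then $G=F-cI$ satisfies $\langle G(p),p'\rangle=-\langle G(p'),p\rangle$, so $G$ is linear. But for orthonormal $e_1,e_2$, the values $G(0)=0$ and $G(\pm e_1)=he_2$ define a three-point operator $cI+G$ in $\cA_K$. This contradicts (ii).

So some ray is not vertical. Turn the supporting line about $\zeta$ toward that ray until it first contains one of the rays. The resulting line is nonvertical, still has $\Sigma$ below it, and contains a second point $\zeta'\in\Sigma\cap\inte\Pi$. As $K$ does not lie on a circle, there is a $\xi\in\Sigma$ off this line. Lemma~\ref{lem:ray}, applied at $\zeta'$ and then at $\zeta$, shows that $\Sigma$ contains the triangle with vertices $\zeta,\zeta',\xi$. The midpoint of $[\zeta,\zeta']$ is then a top point, and every ray from it into the lower half-plane of the line starts in this triangle. By Lemma~\ref{lem:ray} again, $\Sigma$ is the whole part of $\Pi$ on or below the line. So $K$ is a disk.

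Next consider the case where all top points lie on $\partial\Pi$. We derive a contradiction. The boundary of the smallest disk containing $K$ meets $K$ only at real points. It does so at both ends of the real diameter, since otherwise we could shift the center and shrink the disk. After a real affine change of $F$, we may assume that $0,1\in K$ and that $K\setminus\{0,1\}$ is a nonempty subset of the open disk with diameter $[0,1]$.

Let $w\in K\setminus\{0,1\}$. In $\C\subset\cH$, the values
\[
F(w)=w,\qquad F(0)=0,\qquad F(w-1)=0
\]
have the SRG $\{0,1,w,\bar w\}$, so they extend to some $F\in\cA_K$. Lemma~\ref{lem:tight} gives $F(sw)=sw$ and $F(t(w-1))=0$ for $s,t\in(0,1]$. Hence $z=sw/(sw+t(1-w))$ lies in $K$. If $s|w|=t|1-w|$, then
\[
\Re z=\tfrac12,\qquad \arg\frac{z}{1-z}=\arg\frac{w}{1-w}.
\]
The set $K\cap\{\Re z=1/2\}$ is a compact subset of the open disk, so on it $|\arg(z/(1-z))|\le\theta$ for some $\theta\in(0,\pi/2)$. It follows that $|\arg w|\le|\arg(w/(1-w))|\le\theta$ for every $w\in K\setminus\{0,1\}$.

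Now fix one such $w$ and its extension $F$. If $F(p)=F(p')=0$ and $F(q)\ne0$, then $F(q)$ makes an angle of at most $\theta$ with both $q-p$ and $q-p'$. Thus $F$ vanishes at every point that sees two zeros of $F$ at an angle greater than $2\theta$. In particular, $F$ vanishes on an open ball around $(w-1)/2$. If $F$ vanishes on an open ball of radius $r$, the same observation shows that it vanishes on the concentric open ball of radius $r/\sin\theta$. So $F\equiv0$, which contradicts $F(w)=w$.
\end{proof}

\section{Operators and biconvex sets}\label{s:biconvex}

Theorem~\ref{thm:converse} says that testing pairs is not enough. We now study how far the influence of finite data can reach. \emph{Throughout this section, $K$ is quadratic, has nonempty interior, and is not a disk.}

\subsection{Two contact points}

We call $\zeta\in\partial\Sigma\cap\inte\Pi$ a \emph{contact point} if it lies on the boundary of a Euclidean ball contained in $\Sigma$. If $o$ is the center of the ball, set $\ell(\xi)=2\langle\xi-\zeta,o-\zeta\rangle$. Then $\{\ell=0\}$ is the only supporting line of $\Sigma$ at $\zeta$, and
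\begin{equation}\label{eq:contact}
\{\xi\mid\|\xi-\zeta\|^2\le\ell(\xi)\}\subseteq\Sigma\subseteq\{\xi\mid\ell(\xi)\ge0\}.
\end{equation}

\begin{lemma}\label{lem:contact}
There are contact points $\zeta_1=\Phi(z_1)$ and $\zeta_2=\Phi(z_2)$ whose affine functions satisfy $\ell_1(\zeta_2)>0$ and $\ell_2(\zeta_1)>0$. If $K$ is rational, then $z_1$ and $z_2$ can be chosen with rational real and imaginary parts.
\end{lemma}

See Figure~\ref{fig:contact}. The segment from $\zeta_1$ to $\zeta_2$ enters the interior of the ball at $\zeta_1$, so by convexity the open segment lies in $\inte\Sigma$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.5,baseline=0]
\fill[gray!40] (0,-1) arc (-90:90:1) -- cycle;
\draw[<->] (-0.5,0)--(1.4,0);
\draw[<->] (0,-1.25)--(0,1.25);
\fill (0.6,0.8) circle (0.9pt) node[above right] {$z_1$};
\fill (0,0.5) circle (0.9pt) node[left] {$z_2$};
\node at (0.4,-0.4) {$K$};
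\end{tikzpicture}
\qquad$\stackrel{\Phi}{\longrightarrow}$\qquad
\begin{tikzpicture}[scale=2.8,baseline=1.5cm]
\fill[gray!40] plot[domain=0:1] (\x,{\x*\x}) -- (0,1) -- cycle;
\draw[dashed] plot[domain=-0.5:1.1] (\x,{\x*\x});
\draw (0.6,0.88) circle (0.12);
\draw (0.1,0.25) circle (0.1);
\draw[thick] (0.6,1)--(0,0.25);
\fill (0.6,1) circle (0.5pt) node[above] {$\zeta_1$};
\fill (0,0.25) circle (0.5pt) node[left] {$\zeta_2$};
\node at (0.17,0.8) {$\Sigma$};
\end{tikzpicture}
\caption{The monotone nonexpansive class in the complex plane and in the Gram plane. The thick segment is the set of Gram points of the linear operator $A$.}
\label{fig:contact}
\end{figure}

\begin{proof}
Contact points are dense in $\partial\Sigma\cap\inte\Pi$: take a nearby point of $\inte\Sigma$ and a boundary point nearest to it. If $\ell_1(\zeta_2)=0$ for two contact points, then their supporting lines coincide, by uniqueness. So if the first claim fails, all of $\partial\Sigma\cap\inte\Pi$, which is nonempty by compactness, lies on one supporting line $\{\ell=0\}$. The connected set $\inte\Pi\cap\{\ell>0\}$ then meets $\inte\Sigma$ but not $\partial\Sigma$. Hence $\Sigma=\Pi\cap\{\ell\ge0\}$ and $K$ is a disk, a contradiction.

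If $K$ is rational, then $\Sigma$ is locally a polygon in $\inte\Pi$, and each contact point lies in the relative interior of an edge. We may move it slightly along that edge, and rational points are dense on the corresponding circle or line in $\C$.
\end{proof}

Fix such $z_1,z_2$. For $X=\C^a$ and $Y=\C^b$ with $a,b\ge1$, define the linear operator
\[
A\colon X\times Y\to X\times Y,\qquad A(x,y)=(z_1x,z_2y).
\]
Its Gram point in the unit direction $(x,y)$ is $\|x\|^2\zeta_1+\|y\|^2\zeta_2$, so $A\in\cA_K$.

\subsection{Agreement sets}

A set $Z\subseteq X\times Y$ is \emph{biconvex} if all of its slices $\{x\mid(x,y)\in Z\}$ and $\{y\mid(x,y)\in Z\}$ are convex. We say a nonempty compact set $\Omega$ is \emph{robustly biconvex} if there is a $\lambda$ such that
\begin{equation}\label{eq:robust}
\dist(q,\Omega)\le\lambda\min\{\|x-x'\|,\|y-y'\|\}
\end{equation}
whenever $q$ lies on the segment between two points $(x,y),(x',y')\in\Omega$.

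\begin{theorem}\label{thm:agreement}
Let $K$ be quadratic, with nonempty interior, and not a disk.
\begin{enumerate}
\item[(a)] If $F\colon X\times Y\to X\times Y$ is in $\cA_K$, then $\{p\mid F(p)=Ap\}$ is closed and biconvex.
\item[(b)] Let $\Omega$ be robustly biconvex and let $p^\star\notin\Omega$. For every $u^\star$ in some nonempty open set, there is an $F\colon X\times Y\to X\times Y$ in $\cA_K$ with $F=A$ on $\Omega$ and $F(p^\star)=u^\star$.
\end{enumerate}
\end{theorem}

Part (b) takes work, because $A$ satisfies one inequality with equality along $X$ and another along $Y$. A perturbation of $A$ must create slack in both, and the slack must pay for the square of the perturbation.

Accordingly, we say a $C^1$ field $\psi=(\psi_X,\psi_Y)$ with values in $X\times Y$ is \emph{$C$-balanced} at a point if there is an $s\ge0$, the \emph{slack}, such that
\[
\langle v,D_x\psi_X\,v\rangle\ge s\|v\|^2,\qquad
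\langle w,D_y\psi_Y\,w\rangle\ge s\|w\|^2,\qquad
\|D\psi\|^2\le Cs
\]
at that point for all $v\in X$ and $w\in Y$. Sums and positive multiples of balanced fields are balanced, with a different $C$.

\begin{lemma}\label{lem:balanced}
If $\psi$ is $C$-balanced everywhere, then $\psi$ is $C$-Lipschitz, and the increments between any two points satisfy
\[
\langle\Delta x,\Delta\psi_X\rangle\ge\frac{\|\Delta\psi\|^2}{2C}-C\|\Delta y\|^2,\qquad
\langle\Delta y,\Delta\psi_Y\rangle\ge\frac{\|\Delta\psi\|^2}{2C}-C\|\Delta x\|^2 .
\]
\end{lemma}

\begin{proof}
From $s\le\|D\psi\|\le\sqrt{Cs}$ we get $s\le C$ and $\|D\psi\|\le C$. For $h=(v,w)$,
\[
\langle v,D\psi_X\,h\rangle\ge s\|v\|^2-\sqrt{Cs}\,\|v\|\|w\|\ge\frac s2\|v\|^2-\frac C2\|w\|^2\ge\frac{\|D\psi\,h\|^2}{2C}-C\|w\|^2 .
\]
Integrate along the segment between the two points and use Jensen's inequality. The second inequality is symmetric.
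\end{proof}

\begin{lemma}\label{lem:field}
Let $\Omega$ be robustly biconvex and let $p^\star\notin\Omega$. There are a constant $C$ and a nonempty open set $O$ such that, for every $\eta\in O$, some everywhere $C$-balanced field $\psi$ satisfies $\psi=0$ on $\Omega$ and $\psi(p^\star)=\eta$.
\end{lemma}

\begin{proof}
After rescaling, $\Omega$ and $p^\star$ lie in the open ball of radius $1/6$ about the origin. Let $B$ be the closed ball of radius $1/2$, let $d$ be the real dimension of $X\times Y$, and let $\delta(p)=\dist(p,\Omega)$. Implied constants depend only on $d$ and $\lambda$.

\emph{Step 1: convex combinations.} There is a $\Lambda$ such that every convex combination of points of $\Omega\cap\{\|y-y_0\|\le r\}$ lies within $\Lambda r$ of $\Omega$, for all $y_0$ and $r$. Indeed, suppose $\lambda_m$ works for combinations of $m$ points, with $\lambda_1=0$. Replace such a combination by a nearest point of $\Omega$. Its $y$-coordinate is within $(\lambda_m+2)r$ of that of the next point, so \eqref{eq:robust} allows $\lambda_{m+1}=\lambda_m+\lambda(\lambda_m+2)$. By Carath\'eodory's theorem, we may take $\Lambda=\lambda_{d+1}$.

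\emph{Step 2: one point and one scale.} Let $0<r\le1$ and let $p_0=(x_0,y_0)\in B$ satisfy $\delta(p_0)\ge(\Lambda+2)r$. By Step~1, the compact convex set
\[
S=\conv\{x\mid(x,y)\in\Omega,\ \|y-y_0\|\le r\}
\]
is empty or at distance at least $r$ from $x_0$. So there is a unit vector $\nu$ with $\langle\nu,x-x_0\rangle\le-r$ on $S$. Define
\[
h(x,y)=\frac r4+\langle\nu,x-x_0\rangle+\frac r4\|x-x_0\|^2-\frac{8}{r^2}\|y-y_0\|^2 .
\]

We claim $h(p)\le0$ if $p=(x,y)\in B$ and $\delta(p)\le r/2$. If $\|y-y_0\|>r/2$, then $h(p)\le3/2-2$. Otherwise, a point of $\Omega$ nearest to $p$ has its $x$-coordinate in $S$. Then $\langle\nu,x-x_0\rangle\le-r/2$, and $h(p)\le r/4-r/2+r/4=0$.

On $B$ we have $h\le3/2$, $\|\nabla_xh\|\le3/2$, and $\|\nabla h\|\le18/r^2$. In particular, $h\ge r/8$ at the points of $B$ within $r^3/144$ of $p_0$. The field $\xi_{r,p_0}=h_+^2\,\nabla_xh$, where $h_+=\max\{h,0\}$, is $C^1$, and
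\[
D_x\xi_{r,p_0}=2h_+\nabla_xh\,(\nabla_xh)^T+\frac r2h_+^2I .
\]
Therefore, on $B$:
\begin{itemize}
\item $\xi_{r,p_0}$ and $D\xi_{r,p_0}$ are $O(r^{-2})$, and they vanish where $\delta\le r/2$;
\item $D_x\xi_{r,p_0}\succeq0$ everywhere, and $D_x\xi_{r,p_0}\succeq(r^3/128)I$ within $r^3/144$ of $p_0$.
\end{itemize}

\emph{Step 3: summing over scales.} For $r=1,\frac12,\frac14,\dots$, choose an $(r^3/144)$-net $\mathcal N_r$ inside $\{p\in B\mid\delta(p)\ge(\Lambda+2)r\}$ with $O(r^{-3d})$ points. Set
\[
\psi^0_X=\sum_r r^{6d+7}\sum_{p_0\in\mathcal N_r}\xi_{r,p_0}.
\]
The term of scale $r$ has $C^1(B)$-norm $O(r^{3d+5})$, so the series converges in $C^1(B)$. At a point $p\in B$, only the scales $r<2\delta(p)$ contribute. Hence $\psi^0_X=0$ on $\Omega$, and $\|D\psi^0_X\|=O(\delta^{3d+5})$. If $\delta(p)>0$, the scale with $r\le\delta(p)/(\Lambda+2)<2r$ gives $D_x\psi^0_X(p)\succeq c\,\delta(p)^{6d+10}I$ for a constant $c>0$.

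Define $\psi^0_Y$ in the same way with the roles of $X$ and $Y$ exchanged. Since $2(3d+5)=6d+10$, the field $\psi^0=(\psi_X^0,\psi_Y^0)$ is balanced on $B$ with one constant and with slack $c\,\delta^{6d+10}$.

\emph{Step 4: passing to the whole space.} Let $\omega(p)=(1-1/(6\|p\|))_+^2$ and $\Psi(p)=\omega(p)p$. This field is $C^1$ and vanishes on the ball of radius $1/6$. It satisfies $D\Psi\succeq\omega I$ and $\|D\Psi\|\le3\sqrt\omega$, so it is balanced. Let $\chi$ be a smooth cutoff that equals $1$ for $\|p\|\le1/3$ and is supported in the interior of $B$. Consider
\[
\psi^1=\chi\psi^0+T\Psi .
\]
For $\|p\|<1/3$ this is a sum of balanced fields. For $\|p\|\ge1/3$ we have $\omega\ge1/4$, so for large $T$ the field has slack $T/8$ and bounded derivative there. Thus $\psi^1$ is balanced everywhere with one constant.

Finally, the slack of $\psi^1$ is bounded away from zero on a small ball about $p^\star$ that misses $\Omega$. Take a smooth function $\chi^\star$ supported in that ball with $\chi^\star(p^\star)=1$. For all small vectors $\eta'$, the fields $\psi^1+\chi^\star\eta'$ are balanced with a common constant, and their values at $p^\star$ fill an open set.
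\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agreement}]
For $p=(x,y)$ we have
\[
Q_{\ell_1}(p,Ap)=\ell_1(\zeta_2)\|y\|^2,\qquad Q_{\ell_2}(p,Ap)=\ell_2(\zeta_1)\|x\|^2 .
\]
So two points at which $F=A$ form a tight pair for $\ell_1$ if they share $y$, and for $\ell_2$ if they share $x$. Lemma~\ref{lem:tight} and the continuity of $F$ give (a).

For (b), write $\ell_j(a,b)=\gamma_j+\beta_ja+\alpha_jb$ and $c_j=\beta_j+2\alpha_jz_j$. Since $z_j$ is not real and $(\alpha_j,\beta_j)\ne0$, we have $c_j\ne0$. With $\psi$ from Lemma~\ref{lem:field}, define
\[
F=A+\varepsilon\,(\psi_X/\bar c_1,\ \psi_Y/\bar c_2).
\]
Then $F=A$ on $\Omega$, and $F(p^\star)$ ranges over an open set as $\eta$ ranges over $O$. It remains to find an $\varepsilon>0$, independent of $\eta$, for which $F\in\cA_K$.

Take two distinct points and divide all increments by their distance. Write $(x,y)$ for the resulting unit input increment, $w=(w_X,w_Y)$ for the increment of $\psi$, and $g$ for the Gram point of $F$. Since $\|w\|\le C$,
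\begin{equation}\label{eq:gram}
g=\|x\|^2\zeta_1+\|y\|^2\zeta_2+O(\varepsilon\|w\|).
\end{equation}
Expanding $Q_{\ell_1}$ and using $\langle c_1x,w_X/\bar c_1\rangle=\langle x,w_X\rangle$ gives
\[
\ell_1(g)=\ell_1(\zeta_2)\|y\|^2+\varepsilon\langle x,w_X\rangle+O\big(\varepsilon\|y\|\|w\|+\varepsilon^2\|w\|^2\big).
\]
Lemma~\ref{lem:balanced} gives $\langle x,w_X\rangle\ge\|w\|^2/(2C)-C\|y\|^2$, and Young's inequality bounds the error term by $\frac14\ell_1(\zeta_2)\|y\|^2+O(\varepsilon^2\|w\|^2)$. Together with \eqref{eq:gram}, this gives constants $c',C'>0$ such that, for all small $\varepsilon$,
\[
\ell_1(g)\ge c'\big(\|y\|^2+\varepsilon\|w\|^2\big),\qquad
\|g-\zeta_1\|^2\le C'\big(\|y\|^4+\varepsilon^2\|w\|^2\big).
\]
The symmetric inequalities hold at $\zeta_2$, and we may use the same constants.

Let $\varepsilon\le c'/C'$. If $\|y\|^2\le c'/C'$, then $\|g-\zeta_1\|^2\le\ell_1(g)$, so $g\in\Sigma$ by \eqref{eq:contact}. The case $\|x\|^2\le c'/C'$ is symmetric. In the remaining case, \eqref{eq:gram} puts $g$ within $O(\varepsilon)$ of a fixed compact part of the open segment from $\zeta_1$ to $\zeta_2$. That segment lies in $\inte\Sigma$, so $g\in\Sigma$ for small $\varepsilon$.
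\end{proof}

\section{Undecidability of interpolation}

\begin{theorem}\label{thm:main}
Let $K$ be compact and quadratic, with nonempty interior, and not a disk. Let $W\subseteq\N$ be recursively enumerable. Then there are a dimension $d$, a finite set $\cD\subset\R^d\times\R^d$, a matrix $A$, and points $p(n)\in\mathbb Q^d$, whose coordinates are rational functions of $n$, such that for all $n\in\N$,
\[
\cD\cup\{(p(n),Ap(n))\}\ \text{is interpolable in }\R^d\quad\Longleftrightarrow\quad n\notin W.
\]
If $K$ is rational, then $\cD$ and $A$ can be chosen rational. If $K$ is convex, the equivalence holds for interpolation in any Hilbert space containing $\R^d$.
\end{theorem}

Only one data point depends on $n$. We first turn $W$ into a question about convex cones, and then turn that question into one about biconvex sets.

\subsection{Diophantine equations as invariant cones}

All cones contain the origin. Given matrices $M_1,\dots,M_k$ on a coordinate space $V$, we say a cone $\Gamma$ is \emph{invariant} if it is closed and convex and $M_j\Gamma\subseteq\Gamma$ for all $j$. Write $\square=\{u\in V\mid\|u\|_\infty\le1\}$.

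\begin{lemma}\label{lem:cone}
For every recursively enumerable $W$, there are invertible integer matrices $M_1,\dots,M_k$ with $M_k=2I$, an integer vector $e\in\square$, and rational vectors $u_n\in\square$ given by rational functions of $n$, such that:
\begin{enumerate}
\item[(a)] if $n\in W$, every invariant cone containing $u_n$ contains $e$;
\item[(b)] one invariant cone $\Gamma_0$ contains $u_n$ for all $n\notin W$ and does not contain $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $f$ from Fact~\ref{fact:MRDP} and let $\kappa=2\deg f$. Let $\mathbf v(n,t)$ be the vector of all monomials in $(n,t)$ of degree at most $\kappa$. Increasing $t_i$ by one acts on $\mathbf v$ by an invertible integer matrix $T_i$. There is also an integer linear functional $\phi$ with $\phi(\mathbf v(n,t))=1-f(n,t)^2$. Append one coordinate $c$, let $k=m+2$, and define
\[
M_i(w,c)=(T_iw,c)\quad(1\le i\le m),\qquad M_{m+1}(w,c)=(w,c+\phi(w)),\qquad M_{m+2}=2I .
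\]
Let $e=(0,1)$ and $u_n=(1+n)^{-\kappa}(\mathbf v(n,0),0)$.

If $f(n,t)=0$, an invariant cone containing $u_n$ contains $(\mathbf v(n,t),l)$ for every $l\in\N$. Dividing by $l$ and letting $l\to\infty$ proves (a).

For (b), let $\Gamma_0$ be the closed convex cone generated by the vectors $(\mathbf v(n,t),c)$ with $n\in\N\setminus W$, $t\in\N^m$, and $c\le0$. For these, $f(n,t)$ is a nonzero integer, so $\phi(\mathbf v(n,t))\le0$. Hence $\Gamma_0$ is invariant. The last coordinate is nonpositive on $\Gamma_0$, so $e\notin\Gamma_0$.
\end{proof}

\subsection{Invariant cones as biconvex sets}\label{ss:encoding}

Let $X_0=V\times V\times\R$, with points $x=(u,v,\tau)$, and let $Y_0=\R^k$, with standard basis $e_1,\dots,e_k$. Embed $V$ in $X_0\times Y_0$ by $\iota(u)=((u,0,0),0)$. Define the \emph{trace} of a set $Z\subseteq X_0\times Y_0$ as $\{u\in\square\mid\iota(u)\in Z\}$.

\begin{proposition}\label{prop:encoding}
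Let $M_1,\dots,M_k$ be invertible integer matrices with $M_k=2I$. There is a finite set $E$ of integer points in $X_0\times Y_0$ such that:
\begin{enumerate}
\item[(a)] every closed biconvex set containing $E$ has trace $\Gamma\cap\square$ for some invariant cone $\Gamma$;
\item[(b)] for every invariant cone $\Gamma$, some robustly biconvex set containing $E$ has trace $\Gamma\cap\square$.
\end{enumerate}
\end{proposition}

The $j$-th coordinate axis of $Y_0$ carries a loop that applies $M_j$. A vector travels from $y=0$ to $y=e_j$ and back, and the coordinate $\tau$ keeps different loops apart.

\begin{proof}
Choose an integer $R\ge6k$ with $8M_j\square\subseteq(R-1)\square$ for all $j$. For $1\le j\le k$ and $i\in\{-1,0,1,2\}$, define the polytope $D_{j,i}\subset X_0$ by the middle column of the following table. The last column is used in (b).
\[
\begin{array}{r|l|l}
i & D_{j,i} & \text{conditions defining }S_{j,i}\\ \hline
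-1 & \{(v,v,3j+1)\mid v\in R\square\} & v=u,\ \ \tau=3j+1\\
0 & \{(0,v,\tau)\mid v\in R\square,\ |\tau|\le R\} & u\in\Gamma,\ \ |\tau|\le R\\
1 & \{(u,0,3j+2)\mid u\in R\square\} & v\in\Gamma,\ \ 3j\le\tau\le3j+2\\
2 & \{(u,8M_ju,3j)\mid u\in\square\} & v=8M_ju,\ \ \tau=3j
\end{array}
\]
Let $E$ consist of the vertices of all the polytopes $D_{j,i}\times\{ie_j\}$.

\emph{Proof of (a).} Let $Z\supseteq E$ be closed and biconvex, and write $Z_y=\{x\mid(x,y)\in Z\}$. Then $D_{j,i}\subseteq Z_{ie_j}$. The trace $U$ of $Z$ is closed and convex and contains $0$. Let $u\in U$ and $w=8M_ju$. We take three midpoints.
\begin{enumerate}
\item The midpoint of $(u,0,0)$ and $(0,w,6j)\in D_{j,0}$ is $x'=(u/2,w/2,3j)\in Z_0$. Since also $x'\in D_{j,2}\subseteq Z_{2e_j}$, we get $x'\in Z_{e_j}$.
\item The midpoint of $x'$ and $((w-u)/2,0,3j+2)\in D_{j,1}$ is $x''=(w/4,w/4,3j+1)\in Z_{e_j}$. Since also $x''\in D_{j,-1}\subseteq Z_{-e_j}$, we get $x''\in Z_0$.
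\item The midpoint of $x''$ and $(0,-w/4,-3j-1)\in D_{j,0}$ is $(M_ju,0,0)\in Z_0$.
\end{enumerate}
So $\iota(M_ju)\in Z$, and a small positive multiple of $M_ju$ lies in $U$. The convex cone $\Gamma=\bigcup_{t\ge0}tU$ therefore satisfies $M_j\Gamma\subseteq\Gamma$.

If $u\in\Gamma\cap\square$, then $2^{-l}u\in U$ for large $l$, and applying $M_k=2I$ a total of $l$ times gives $u\in U$. Thus $\Gamma\cap\square=U$, which also shows that $\Gamma$ is closed.

\emph{Proof of (b).} Let $\mathbb B\subset V\times V$ be a closed ball about the origin that contains $\square\times\{0\}$ and the $(u,v)$-parts of all $D_{j,i}$. Let $S_{j,i}$ be the set of points of $\mathbb B\times\R$ that satisfy the conditions in the table. These sets are compact and convex, $D_{j,i}\subseteq S_{j,i}$, and $S_{j,0}$ does not depend on $j$. Define
\[
\Omega=\bigcup_{j=1}^k\left(\ \bigcup_{i=-1}^{2}S_{j,i}\times\{ie_j\}\ \cup\ \bigcup_{i=-1}^{1}(S_{j,i}\cap S_{j,i+1})\times[ie_j,(i+1)e_j]\right).
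\]
This set is compact, contains $E$, and has trace $\Gamma\cap\square$.

We first show that $\Omega$ is biconvex. For fixed $y$, the slice is one of the sets $S_{j,i}$ or $S_{j,i}\cap S_{j,i+1}$, or it is empty. Now fix $x=(u,v,\tau)$. If $\tau$ lies in none of the disjoint intervals $[3j,3j+2]$, the slice is contained in $\{0\}$. If $\tau\in[3j,3j+2]$, the slice lies on the $j$-th axis. We have
\[
S_{j,0}\cap S_{j,2}\subseteq S_{j,1},\qquad S_{j,-1}\cap S_{j,1}\subseteq S_{j,0},\qquad S_{j,-1}\cap S_{j,2}=\emptyset,
\]
where the first inclusion uses the invariance of $\Gamma$. So the indices $i$ with $x\in S_{j,i}$ are consecutive, and the slice is convex.

It remains to prove \eqref{eq:robust}. Say two compact sets $S,S'$ \emph{meet regularly} if they are disjoint, or if there is a $\lambda$ such that for all $x\in S$ and $x'\in S'$ some $\hat x\in S\cap S'$ satisfies $\|\hat x-x\|\le\lambda\|x-x'\|$. The set $\Omega$ is a finite union of products, and it suffices to show that any two first factors meet regularly, and likewise any two second factors.

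To see why this suffices, take $(x,y)$ and $(x',y')$ in two of the products, with first factors $S$ and $S'$. If $S\cap S'=\emptyset$, then $\|x-x'\|$ is bounded below, and the bound by $\|x-x'\|$ in \eqref{eq:robust} holds because $\Omega$ is bounded. Otherwise, biconvexity puts the segment from $(\hat x,y)$ to $(\hat x,y')$ in $\Omega$, and every point of the original segment is within $(\lambda+1)\|x-x'\|$ of it. The bound by $\|y-y'\|$ is symmetric.

The second factors are points and unit segments on the axes. Two distinct segments can meet only at a common endpoint, at an angle of at least $\pi/2$. So these factors meet regularly.

A first factor is described by an interval for $\tau$ and by some of the conditions
\[
u\in\Gamma,\qquad v\in\Gamma,\qquad v=Mu,
\]
where $M$ is $I$ or some $8M_j$. Each equation fixes its own value of $\tau$. So if two first factors intersect, together they involve at most one equation. Let $x=(u,v,\tau)$ lie in one of them, at distance $r$ from a point of the other. Then $x$ satisfies each condition of either set up to an error $O(r)$. Let $\hat\tau$ be the point nearest to $\tau$ in the intersection of the two intervals, and define $(\hat u,\hat v)$ as follows.
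\begin{itemize}
\item If there is no equation, project onto $\Gamma$ whichever of $u,v$ must lie in $\Gamma$.
\item If there is an equation, and $v\in\Gamma$ is required but $u\in\Gamma$ is not, let $\hat v$ be the projection of $v$ onto $\Gamma$ and let $\hat u=M^{-1}\hat v$.
\item Otherwise, let $\hat u$ be the projection of $u$ onto $\Gamma$ if $u\in\Gamma$ is required, and $\hat u=u$ if not. Let $\hat v=M\hat u$, which lies in $\Gamma$ whenever $\hat u$ does.
\end{itemize}
In each case $(\hat u,\hat v)$ satisfies all the conditions and is within $O(r)$ of $(u,v)$. Finally, project it onto $\mathbb B$. This multiplies it by a positive number, so the conditions persist, and it does not increase the distance to $(u,v)\in\mathbb B$.
\end{proof}

\subsection{Impossibility proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cone} to $W$ and Proposition~\ref{prop:encoding} to the resulting matrices. Let $X$ and $Y$ be the complexifications of $X_0$ and $Y_0$, identify $X\times Y$ with $\R^d$, and let $A$ be the operator of Section~\ref{s:biconvex}. Set $p(n)=\iota(u_n)$ and $p^\star=\iota(e)$.

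Proposition~\ref{prop:encoding}(b), applied to $\Gamma_0$, gives a robustly biconvex set $\Omega$ that contains $E$ and every $p(n)$ with $n\notin W$, but not $p^\star$. Condition \eqref{eq:robust} is unaffected by enlarging the ambient space to $X\times Y$. By Theorem~\ref{thm:agreement}(b), there are a rational vector $u^\star\ne Ap^\star$ and an operator $F_0\colon\R^d\to\R^d$ in $\cA_K$ with $F_0=A$ on $\Omega$ and $F_0(p^\star)=u^\star$. Define
\[
\cD=\{(p,Ap)\mid p\in E\}\cup\{(p^\star,u^\star)\}.
\]

If $n\notin W$, then $F_0$ interpolates $\cD\cup\{(p(n),Ap(n))\}$. Now let $n\in W$, and suppose some $F\in\cA_K$ interpolates these data. By Theorem~\ref{thm:agreement}(a), the set $Z=\{p\in X_0\times Y_0\mid F(p)=Ap\}$ is closed and biconvex. It contains $E$, so by Proposition~\ref{prop:encoding}(a) its trace is $\Gamma\cap\square$ for an invariant cone $\Gamma$. Since $u_n\in\Gamma$, Lemma~\ref{lem:cone}(a) gives $e\in\Gamma$. Hence $F(p^\star)=Ap^\star\ne u^\star$, a contradiction.

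If $K$ is rational, Lemma~\ref{lem:contact} makes $A$, and hence $\cD$, rational.

Finally, suppose $K$ is convex and $\cH\supseteq\R^d$. Moving $z_j$ toward the real axis stays in $K$, so $\alpha_j\le0$ for $j=1,2$. Lemma~\ref{lem:tight} then applies in $\cH$, and the argument for $n\in W$ is unchanged. For $n\notin W$, pick a real $c\in K$ and use $F_0\oplus cI$ on $\R^d\oplus(\R^d)^\perp$. Its Gram points are convex combinations of points of $\Sigma$, so they lie in $\Sigma$.
\end{proof}

\begin{corollary}\label{cor:undecidable}
Let $K$ be compact and rational, with nonempty interior.
\begin{enumerate}
\item[(a)] If $K$ has circle number one, then data are interpolable if and only if every pair of data points satisfies the defining inequality.
\item[(b)] Otherwise, there are fixed $d$ and $N$ for which it is undecidable whether $N$ rational data points are interpolable in $\R^d$. More precisely, this problem is complete for the co-recursively enumerable sets.
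\end{enumerate}
\end{corollary}

For rational parameters, part (b) covers the following classes, and for them $\R^d$ may be replaced by any Hilbert space containing it:
\begin{itemize}
\item $\mu$-strongly monotone and $L$-Lipschitz operators with $0\le\mu<L$, where $\mu=0$ means monotone;
\item $\mu$-strongly monotone and $\beta$-cocoercive operators with $0<\mu<1/\beta$;
\item $\beta$-cocoercive and $L$-Lipschitz operators with $0<L<1/\beta$.
\end{itemize}

\begin{proof}
Part (a) is Fact~\ref{fact:K}. For (b), apply Theorem~\ref{thm:main} with $W$ the halting set. Since $\cD$ and $A$ are fixed rational objects, the data are a computable function of $n$. This proves hardness.

It remains to show that failure of interpolability is recursively enumerable. Suppose the data extend within $\cA_K$ to every finite set of rational points. The possible values at each point are bounded, so a diagonal argument gives an extension to $\mathbb Q^d$, and continuity gives one to $\R^d$. Both lie in $\cA_K$ because $K$ is closed. Thus data that are not interpolable already fail on some finite set of rational points. For each such set, failure can be decided by Tarski's algorithm \cite{Tarski}.
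\end{proof}

Theorem~\ref{thm:main} also rules out algebraic interpolation conditions for its classes, rational or not. Take $W$ to be the even numbers. If the interpolable data of that size formed a semialgebraic set, the parameters $n\ge0$ giving interpolable data would form a finite union of intervals, and such a set cannot separate the even from the odd integers.

Finally, the range of values that interpolable data leave open at a new point cannot even be estimated.

\begin{corollary}\label{cor:value}
Let $K$ be compact and rational, with nonempty interior, and not a disk. For some fixed $d$ and $N$, no algorithm takes $N$ interpolable rational data points in $\R^d$ and rational vectors $p,u$, and returns
\[
\sup\{\|F(p)-u\|\ \mid\ F\colon\R^d\to\R^d\text{ is in }\cA_K\text{ and interpolates the data}\}
\]
to within an additive error of $1$.
\end{corollary}

\begin{proof}
Use the proof of Theorem~\ref{thm:main} with $W$ the halting set. Prescribe $F=A$ on $E\cup\{p(n)\}$, which $A$ itself satisfies, and take $(p,u)=(p^\star,Ap^\star)$. The supremum is $0$ if $n\in W$ and at least $\|u^\star-Ap^\star\|$ otherwise. Multiplying all vectors by a fixed large integer makes this gap exceed $2$.
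\end{proof}

\section{Conclusion}

In this work, we showed that the circle number separates the operator classes with a finite theory of interpolation from those without one. In dimension at least four, and apart from subsets of a circle, disks are the only compact SRGs with Kirszbraun's extension property. For compact rational SRGs with nonempty interior, interpolation is a pairwise test at circle number one and is undecidable at every higher circle number.

The undecidability results have limits. The dimension and the number of points are large, and we have not tried to minimize them. The data satisfy many of the defining inequalities with equality, so the results concern exact interpolation and do not exclude approximation schemes that enlarge the class slightly. They also do not prevent a tight analysis of a particular method. We do not know whether it is decidable if a given quadratic inequality among finitely many evaluations holds for all monotone nonexpansive operators. That dual question is a natural next one.

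\end{document}
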